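# Asymptotically Exact Confidence Bands Around a Biased Kernel Estimator

Claude

*Autonomous unpublished manuscript*

A kernel regression estimator with a bandwidth of the usual order $n^{-1/5}$ has a bias as large as its standard error. On that scale the bias cannot be estimated uniformly over a class of curves with bounded second derivative. We show that the distribution of the maximal error, bias included, can be. The setting is a periodic curve, an equally spaced design, independent identically distributed errors with four moments, and a smooth kernel such as the biweight. For nonrandom or truncated plug-in bandwidths of this order, we obtain a data-driven band centered at the uncorrected estimator. Its coverage error is $O(n^{-1/25+\zeta})$ for every $\zeta>0$, uniformly over the class, and the exponent $1/25$ is the best possible for estimating the distribution. The method extends to bandwidths that are a small multiple of $(\log n/n)^{1/5}$, where the band has the optimal order of length. For a large multiple, no uniformly consistent estimator of the distribution exists.

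KEY WORDS: Analytic continuation; Coverage error; Honest inference; Maximal deviation; Rice's formula.

## 1. INTRODUCTION

A smoothed scatterplot is easier to interpret when it comes with a band that contains the true curve with a stated probability. The natural place for the band is around the curve that was actually fitted. Because that curve is biased, existing methods move the band elsewhere, assume more smoothness than the fit uses, or give up the stated probability. This article shows that, in large samples, none of these concessions is necessary.

Suppose that we observe

$$y_r=\mu(t_r)+\varepsilon_r,\qquad t_r=r/n,\quad r=1,\ldots,n,\tag{1}$$

with independent identically distributed errors having mean 0 and unknown variance $\sigma^2>0$. For $1<\beta\le2$, let $\mathcal F_\beta(L)$ consist of the functions of period 1 such that

$$|\mu(t)|\le L,\qquad|\mu'(t)-\mu'(t')|\le L|t-t'|^{\beta-1}\quad\text{for all }t,t'.$$

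The main case is $\beta=2$. Extend the data periodically, put $K_h(t)=K(t/h)/h$, and estimate $\mu$ by

$$\mu_\lambda(t)=n^{-1}\sum_r y_rK_\lambda(t-t_r).\tag{2}$$

Write $\|\cdot\|$ for the supremum norm. For a possibly random bandwidth $\hat\lambda$, let

$$F_\mu(l)=P(\|\mu_{\hat\lambda}-\mu\|\le l).\tag{3}$$

We seek a statistic $l_\alpha$ for which

$$\sup_{\mu\in\mathcal F_\beta(L)}\big|P(\|\mu_{\hat\lambda}-\mu\|\le l_\alpha)-(1-\alpha)\big|\to0.\tag{4}$$

One could satisfy (4) by tossing a coin to choose between a very wide band and a band of length 0. We therefore also require that $l_\alpha$ be a quantile of a uniformly consistent estimator of $F_\mu$.

There is a familiar reason to doubt that such an estimator exists. Take $\beta=2$, normal errors, and $\lambda$ of order $n^{-1/5}$, the order that minimizes mean squared error (MSE). A bump of width $\lambda$ and height proportional to $\lambda^2$ cannot be detected consistently, yet it changes the bias by a fixed multiple of the standard error. Hence neither the standardized bias at a point nor the distribution of $\mu_\lambda(t)-\mu(t)$ can be estimated uniformly. The maximal error appears to be harder still, because it fluctuates on a scale smaller than the standard error by a factor of order $\sqrt{\log n}$.

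One response has been to undersmooth. This is the route from the limit theory of Bickel and Rosenblatt (1973) to bands for $\mu$, and it was taken in the bootstrap method of Neumann and Polzehl (1998). Over $\mathcal F_2(L)$, making the bias negligible requires $\lambda=o((n\log n)^{-1/5})$. The length of the band is then of larger order than $(\log n)^{3/5}n^{-2/5}$, whereas the optimal order is $(\log n/n)^{2/5}$ (Hall and Titterington 1988).

A second response is to estimate the bias. Härdle and Marron (1991) used an oversmoothed pilot estimator. Eubank and Speckman (1993) subtracted an estimate of the leading bias term and allowed a data-selected bandwidth. Later work includes Xia (1998), Calonico, Cattaneo, and Farrell (2018), and Cheng and Chen (2019). These methods rely on continuity of $\mu''$ or more, and they do not give (4). Eubank and Speckman also found that a Bonferroni band around the uncorrected estimator covers $\mu$ at the design points, although its coverage tends to 1.

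Knafl, Sacks, and Ylvisaker (1985), Hall and Titterington (1988), and Sun and Loader (1994) enlarged their bands to allow for the bias, which generally makes them conservative. The same choice between exact coverage and optimal length appears in work on adaptive bands for self-similar functions (Giné and Nickl 2010; Bull 2012; Chernozhukov, Chetverikov, and Kato 2014). Bull, for example, obtained an exact band that is too long by a logarithmic factor and a conservative band of optimal order.

Finally, one can ask for less than simultaneous coverage. Wahba (1983), Nychka (1988), Hall and Horowitz (2013), and Cai, Low, and Ma (2014) studied coverage on average or at most points. Average coverage depends on the bias only through the distribution of its values, a fact used by Nychka and by Armstrong, Kolesár, and Plagborg-Møller (2022).

Our starting point is that a similar statement holds for simultaneous coverage. To high accuracy, $F_\mu$ depends on the bias only through an average over about $1/\lambda$ nearly independent windows. We show how to estimate this average even though none of its terms can be estimated. In this sense the maximal error is easier to calibrate than the error at one point.

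Section 2 describes the bands and gives their coverage properties. Section 3 shows that the accuracy and the range of bandwidths are essentially the best possible. Section 4 discusses what remains open, and the Appendix contains the proofs.

## 2. CALIBRATED CONFIDENCE BANDS

Throughout, $K$ is an even probability density that is supported on $[-1,1]$ and nonincreasing on $[0,1]$. We assume that $K$ is continuously differentiable on the line, $K'$ is absolutely continuous, and $K''$ has bounded variation. Put

$$V^2=\int K^2,\qquad\omega=V^{-2}\int(K')^2,\qquad\gamma=\frac{\int(K'')^2}{V^2\omega^2}-1,$$

and assume that

$$\gamma<5.\tag{5}$$

The biweight kernel has $\gamma=5/2$, and the triweight kernel has $\gamma=71/39$.

Let $\varphi(y;v)$ be the $N(0,v)$ density, let $\varphi(y)=\varphi(y;1)$, and set

$$\Psi(y;v)=\int(y+w)^+\varphi(w;v)\,dw=\frac y2+y\int_0^y\varphi(w;v)\,dw+v\varphi(y;v).\tag{6}$$

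The asymptotic standard error of $\mu_\lambda(t)$ is $s=\sigma V/\sqrt{n\lambda}$. The standardized bias and its slope are $B_0=(K_\lambda*\mu-\mu)/s$ and $B_1=\lambda\,dB_0/dt$. In the normal approximation, Rice's formula gives the expected number of upcrossings of the level $u$ by $|\mu_\lambda-\mu|/s$ as

$$\Theta(u)=\frac1\lambda\sum_\pm\int_0^1\varphi(u\mp B_0(t))\,\Psi(\pm B_1(t);\omega)\,dt.\tag{7}$$

We will see that $F_\mu(su)$ is close to $e^{-\Theta(u)}$. The task is thus to estimate $\Theta(u)$ with a small relative error.

Substituting a pilot estimator of the bias in (7) does not work. A pilot with small enough bias has a large variance, and its noise enters an exponent multiplied by $u\approx\sqrt{2\log(1/\lambda)}$. We instead expand the bias over dyadic scales and damp the fine scales by powers of a parameter $z$. For small $z$, the effect of the noise can be removed exactly in the normal approximation. We then extrapolate to $z=1$.

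Let $\hat\sigma^2=(2n)^{-1}\sum_{r=1}^n(y_{r+1}-y_r)^2$ and $\hat s=\hat\sigma V/\sqrt{n\hat\lambda}$, where $0<\hat\lambda\le1/2$. Take

$$D=\lfloor\tfrac15\log_2(1/\hat\lambda)\rfloor,\qquad a=\lceil\tfrac14\log_2\log n\rceil,\tag{8}$$

and define the kernel

$$k_z=\sum_{j=1}^Dz^{a+j}\,(K_{2^{1-j}}-K_{2^{-j}}).\tag{9a}$$

For $i=0,1$, with $k_z^{(i)}$ denoting its $i$th derivative, put

$$\hat B_{iz}(t)=\frac1{\hat sn\hat\lambda}\sum_ry_r\,k_z^{(i)}\Big(\frac{t-t_r}{\hat\lambda}\Big),\qquad v_i(z)=V^{-2}\int\big(k_z^{(i)}\big)^2.\tag{9b}$$

The function

$$\hat\Theta(u,z)=\frac1{\hat\lambda}\sum_\pm\int_0^1\varphi\big(u\mp\hat B_{0z}(t);\,1-v_0(z)\big)\,\Psi\big(\pm\hat B_{1z}(t);\,\omega-v_1(z)\big)\,dt\tag{9c}$$

is analytic near $z=0$. Our estimator is its Taylor polynomial of degree $D$, evaluated at $z=1$:

$$\hat\Theta(u)=\sum_{d=0}^D\frac1{d!}\,\frac{\partial^d\hat\Theta}{\partial z^d}(u,0).\tag{9d}$$

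With $U=\sqrt{2\log n}$, set

$$\hat F(l)=\exp\big[-\max\{0,\hat\Theta(\min(l/\hat s,U))\}\big].\tag{10}$$

Let $l_\alpha$ be the smallest $l\in[0,\hat sU]$ with $\hat F(l)\ge1-\alpha$, or $\hat sU$ if there is none. The band is

$$\mu_{\hat\lambda}(t)\pm l_\alpha,\qquad0\le t\le1.\tag{11}$$

Given $\hat\lambda$, its computation involves neither $L$, $\beta$, nor the error distribution.

*Theorem 1.* Fix $0<\alpha<1$, $1<\beta\le2$, $L>0$, and $0<\zeta<1/25$. Assume that

(a) $K$ satisfies the foregoing conditions, including (5);

(b) the errors have four moments if $\beta=2$ and eight moments if $\beta<2$; and

(c) $\lambda$ is nonrandom, may depend on $\mu$, and satisfies $c_1\le n^{1/(2\beta+1)}\lambda\le c_2$ for positive constants $c_1$ and $c_2$.

Define

$$\pi_n=P\big(|\hat\lambda/\lambda-1|>n^{\zeta/2}\lambda^{1/2}\big),\qquad e_n=\begin{cases}n^{-1/25+\zeta},&\beta=2,\\(\log n)^{-(\beta-1)/2},&\beta<2.\end{cases}$$

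Then there is a constant $C$ such that, for all large $n$ and all $\mu\in\mathcal F_\beta(L)$,

$$\big|P(\|\mu_{\hat\lambda}-\mu\|\le l_\alpha)-(1-\alpha)\big|\le C(e_n+\pi_n)\tag{12}$$

and

$$E\sup_{l\ge0}|\hat F(l)-F_\mu(l)|\le C(e_n+\pi_n).\tag{13}$$

For a nonrandom bandwidth, $\pi_n=0$. For $\beta=2$, Eubank and Speckman (1993) assumed that $\hat\lambda/\lambda-1=O_p(n^{-1/10})$, which implies $\pi_n\to0$. Rice (1984) and Härdle, Hall, and Marron (1988) obtained this rate for selectors of the cross-validation type, for fixed $\mu$ and under their own regularity conditions. Under the same bandwidth assumption, Theorem 1 dispenses with the bias correction of Eubank and Speckman and with their Hölder condition on $\mu''$. It also needs four moments where they needed more than 19.

When $\pi_n\to0$, the proof shows that $l_\alpha/\{s\sqrt{2\log(1/\lambda)}\}\to1$ in probability. For $\beta=2$, the band therefore has the same first-order length as the bias-corrected band. It is shorter than the Bonferroni band by a factor of $\sqrt5$. The next result removes the remaining logarithmic gap to the optimal length.

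*Theorem 2.* Let $\beta=2$, and assume (a) and (b). For each $0<\zeta<1/25$, there are an integer $a$ and a constant $c>0$, depending only on $K$ and $\zeta$, with the following property. If this fixed $a$ is used in (9a), then (12) and (13) hold with (c) replaced by

$$c_1n^{-1/5}\le\lambda\le c\Big(\frac{\sigma^2\log n}{L^2n}\Big)^{1/5}.\tag{14}$$

At the upper end of (14), $l_\alpha\le\hat sU=O_p((\log n/n)^{2/5})$. A single band can thus have the optimal order of length and a coverage error that decays uniformly like a power of $n$. This is so even though its maximal bias may be a fixed fraction of its length. Choosing that bandwidth requires an upper bound for $L/\sigma$, as the results of Low (1997) would lead one to expect. No bound is needed if $\lambda=o((\log n/n)^{1/5})$.

Several ideas in the construction have precedents. Sun and Loader (1994) based bands on crossing formulas, and the accuracy of these formulas for centered processes was analyzed by Taylor, Takemura, and Adler (2005). Removing normal noise from an entire function is a device of Stefanski (1989), and extrapolation in an artificial parameter recalls Cook and Stefanski (1994). Unbiased estimation of a polynomial approximation was used for $L_p$ norms by Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

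We end this section with a fully data-driven version that needs no assumption on the selector. Let $g=n^{-1/7}$ and $\kappa=\int x^2K(x)\,dx$. Take the usual plug-in estimator of the MSE-optimal bandwidth, truncated at arbitrary constants $0<c_1<c_2$:

$$\hat\lambda=n^{-1/5}\operatorname{median}\Big\{c_1,\ \Big[\frac{\hat\sigma^2V^2}{\kappa^2\int_0^1\mu_g''(t)^2\,dt}\Big]^{1/5},\ c_2\Big\}.\tag{15}$$

*Corollary.* Assume (a) and four error moments, and use (15). For every $L>0$ and $\zeta>0$, the left sides of (12) and (13) are $O(n^{-1/25+\zeta})$ uniformly over $\mathcal F_2(L)$.

## 3. LIMITS OF CALIBRATION

The exponent $1/25$ and the upper limit in (14) might look like artifacts of the construction. The next theorem shows that the exponent, and the order of the limit, belong to the problem. For a nonrandom bandwidth $\lambda$ that does not depend on $\mu$, define

$$\mathcal R_n(\lambda)=\inf_{\tilde F}\ \sup_{\mu\in\mathcal F_2(L)}E\sup_{l\ge0}|\tilde F(l)-F_\mu(l)|,$$

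where the infimum is over all estimators.

*Theorem 3.* Assume (a), and let the errors be normal with known variance.

(i) If $c_1\le n^{1/5}\lambda\le c_2$, then $\mathcal R_n(\lambda)=n^{-1/25+o(1)}$.

(ii) There is a constant $C_0$, depending on $K$, $L$, and $\sigma$, such that $\liminf\mathcal R_n(\lambda)\ge1/2$ whenever $C_0(\log n/n)^{1/5}\le\lambda\le1/2$.

The trivial estimator $\tilde F\equiv1/2$ has risk $1/2$, so in case (ii) the data are asymptotically of no help in the worst case. Together, Theorems 2 and 3 place the transition at the order $(\log n/n)^{1/5}$. The MSE-optimal bandwidth lies below it.

The exponent in (i) comes from the slope $B_1$ in (7). Halving a pilot bandwidth halves the bias of the estimated slope and multiplies its standard error by $2^{3/2}$. Averaging over the windows reduces the noise by a factor $\lambda^{1/2}$. The two errors in (9d) are therefore about $2^{-D}$ and $2^{3D/2}\lambda^{1/2}$, and they balance at $\lambda^{1/5}\asymp n^{-1/25}$.

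The lower bound in (i) uses priors with matching moments, as in Lepski et al. (1999). Part (ii) uses the hidden bump familiar from impossibility results for adaptive bands (Genovese and Wasserman 2008; Hoffmann and Nickl 2011).

## 4. SUMMARY AND CONCLUSIONS

At the MSE-optimal bandwidth, the bias of a kernel estimator cannot be estimated uniformly, but its effect on simultaneous coverage can. In model (1) this gives a uniformly exact band around the uncorrected fit, with no self-similarity condition and no additional smoothness. We have also found the best exponent for estimating the distribution of the maximal error, and the order of bandwidth at which estimation becomes impossible.

These results establish what can be achieved asymptotically. The choices in (8) were made to attain the optimal exponent, and with them the terms of positive order in (9d) vanish at any realistic sample size. A practical version would need different tuning and a simulation study, neither of which is provided here.

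Several questions remain. We have not determined the constant at which the transition between Theorems 2 and 3(ii) occurs, and we do not claim that the rate for $\beta<2$ is optimal. Cross-validation is covered only through the term $\pi_n$, which we have bounded uniformly only for the rule (15). Curves with $\beta\le1$, boundary effects, random designs, and unequal variances are outside the scope of the proofs.

## APPENDIX: PROOFS OF THE THEOREMS

Set

$$N=1/\lambda,\qquad u_0=\sqrt{2\log N},\qquad b=L\lambda^\beta/s,\qquad\delta=n^{\zeta/2}N^{-1/2}.$$

Under the conditions of Theorem 1 or 2, we have $U\le3u_0$ and $N\le Cn^{1/3}$ for large $n$. We work on a circle of length $N$ with coordinate $x=t/\lambda$, and $\langle\cdot\rangle$ denotes the average over this circle. With $dW$ a white noise on the circle, let

$$f(x)=\mu(\lambda x)/s,\qquad B=K*f-f,\qquad Z=V^{-1}K*dW.$$

Then $B_0$ and $B_1$ become $B$ and $B'$. For $0<h\le1$, Taylor's formula gives

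$$\|K_h*f-f\|\le bh^\beta,\qquad\|(K_h*f-f)'\|\le bh^{\beta-1},\qquad\|(K_h*f)''\|\le Cbh^{\beta-2}.\tag{A.1}$$

Fix a small $\eta\in(0,\beta-1)$. The letter $A$ denotes constants that depend only on $K$. The letter $C$ denotes constants that may also depend on $\eta$ and the other fixed quantities, but not on $n$ or $\mu$. We write $x\preceq y$ if $x\le N^{A\eta}y$ for all large $n$, uniformly in $\mu$. Constants and powers of $\log n$ are absorbed by this notation.

Let $C_\eta=A_0/(1-2^{-\eta})$, with $A_0$ large and depending only on $K$. We may assume that

$$C_\eta2^{-a}\le\eta,\qquad C_\eta2^ab\le\eta u_0.\tag{A.2}$$

In Theorem 1, $b$ is bounded and $2^a\asymp\sqrt{u_0}$, so (A.2) holds eventually for every $\eta$. In Theorem 2, $b\le c^{5/2}\sqrt{\log n}/V$ and eventually $u_0^2\ge(\log n)/3$. There we obtain (A.2) by choosing first $a$ and then $c$.

Adding terms with $j>D$ to (9a) does not change (9d). We therefore let the sum run to the nonrandom index $J=\lfloor\frac15\log_2N\rfloor+1$. This is permissible when $|\hat\lambda/\lambda-1|\le\delta$, because then $J-2\le D\le J$. Define

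$$\xi_z=V^{-1}k_z*dW,\qquad\tilde B_z=k_z*f+\xi_z,\qquad B^\circ_z=\sum_{j\ge1}z^{a+j}(K_{2^{1-j}}-K_{2^{-j}})*f,$$

so that $B_1^\circ=B$. Put $\rho=2^{-3/2-\eta}$ and $R=2^{\beta-1-\eta}$. Summing geometric series and using (A.1) and (A.2), we obtain, for complex $z$,

$$\|B^\circ_z\|+\|(B^\circ_z)'\|\le\eta u_0\quad(|z|\le R),\qquad E|\xi_z(x)|^2+E|\xi_z'(x)|^2\le\eta^2\quad(|z|\le\rho).\tag{A.3}$$

The first bound also holds for the partial sum $k_z*f$. The second implies $|v_i(z)|\le\eta^2$.

If $\|B\|,\|B'\|\le\eta u_0$, then (7) gives

$$N\varphi(u)\preceq\Theta(u)\preceq N\varphi(u),\qquad|\Theta'(u)|\le4u_0\Theta(u),\qquad0\le u\le U.\tag{A.4}$$

Let $G=e^{-\Theta}$ on $[0,U]$, extended continuously by constants on either side. Then $G$ has Lipschitz constant at most $4u_0$, and both $G(0)$ and $1-G(U)$ are $O(1/N)$. Multiplying $\Theta$ by $1+x$, with $|x|\le1/2$, changes $G$ by at most $|x|$.

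Lemmas 1 and 2 show that $G$ approximates the distribution function of $\|Z+B\|$. Lemma 3 connects the data to the Gaussian quantities, and Lemma 4 shows that $\hat\Theta/\Theta$ is close to 1.

*Lemma 1.* Let $B$ be any function on the circle with a Lipschitz derivative and with $\|B\|,\|B'\|,\|B''\|\le\eta u_0$. Define $\Theta$ and $G$ from this $B$. Then

$$\sup_u|P(\|Z+B\|\le u)-G(u)|\preceq N^{-1/\gamma}.$$

*Proof.* Integration by parts shows that $Z$ has twice continuously differentiable paths. Its covariance $\Gamma=K*K/V^2$ is nonnegative, is nonincreasing on $[0,\infty)$, and vanishes beyond 2. For $0<|\tau|\le11$, define $Q$ by the regression identity

$$Z(x+\tau)=\Gamma(\tau)Z(x)-\omega^{-1}\Gamma'(\tau)Z'(x)+\{1-\Gamma(\tau)\}Q(x,\tau).\tag{A.5}$$

Then $Q(x,\tau)$ is independent of $(Z(x),Z'(x))$. Because $1-\Gamma(\tau)\ge\tau^2/A$ on this range, $Q$ is almost surely bounded for $x$ in a bounded interval.

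We first bound the variance of $Q$. The last term in (A.5) has variance $w^2=1-\Gamma^2-(\Gamma')^2/\omega$, so that

$$(w^2)'=-2\Gamma'(\Gamma+\Gamma''/\omega).$$

The factor in parentheses is the covariance of $Z(\tau)$ with $Z(0)+Z''(0)/\omega$. The latter variable has variance $\gamma$ and is orthogonal to $Z(0)$ and $Z'(0)$. Hence $(w^2)'\le2|\Gamma'|w\sqrt\gamma$. Integration and the monotonicity of $\Gamma$ give $w\le\sqrt\gamma(1-\Gamma)$. Thus $\operatorname{var}Q\le\gamma$, and taking $\tau=2$ shows that $\gamma\ge1$.

By (A.4), there is $u_1=(1-A\eta)u_0$ such that $\Theta\ge N^\eta$ on $[0,u_1]$. Since a distribution function is monotone, it suffices to consider $u_1\le u\le U$.

Put $X=Z+B$, and divide the circle into $\lfloor N/2\rfloor$ equal arcs $I_i$. Let $Y_i$ count the upcrossings of $u$ by $|X|$ in $I_i$. For a continuously differentiable $B$, all crossings are almost surely transversal, and the expected number of upcrossings of $u$ by $\pm X$ on an arc is $\int\varphi(u\mp B)\Psi(\pm B';\omega)\,dx$ (Cramér and Leadbetter 1967, chap. 13). Therefore $\sum EY_i=\Theta(u)$ and $EY_i\preceq1/N$.

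Let $\Omega_i$ be the event that $I_i$ and its two neighbors together contain at least two upcrossings. We claim that

$$E[Y_i;\Omega_i]\preceq N^{-1-1/\gamma}.\tag{A.6}$$

Let $S$ be the supremum of the absolute values of

$$\frac{Z(x)-Z(x+\tau)}{\sqrt2},\qquad\frac{Z(x)+Z(x+2)}{\sqrt2},\qquad\frac{Z(x)+Q(x,\tau)/\gamma}{\sqrt{1+1/\gamma}}$$

over $x$ within distance 2 of the three arcs and $0<|\tau|\le11$. These centered normal variables have variances at most 1 and form an almost surely bounded family. The Borell inequality (Adler and Taylor 2007, thm. 2.1.1) gives $P(S>A+y)\le e^{-y^2/2}$ for $y\ge0$.

Suppose that $\Omega_i$ occurs, with upcrossings at $x_1<x_2$. If $X(x_1)=-X(x_2)$, then $|Z(x_1)-Z(x_2)|\ge2u-2\eta u_0$. Otherwise we may assume, after a change of sign, that $X(x_1)=X(x_2)=u$.

The maxima of $X$ on $[x_1,x_2]$ and $[x_2,x_2+2]$ then both exceed $u$. If the second is attained at $x_2+2$, then $Z(x_2)+Z(x_2+2)\ge2u-2\eta u_0$. If not, both are attained at critical points. Call these $x$ and $x+\tau$, labeled so that $X(x+\tau)\ge X(x)$. Substituting $Z'(x)=-B'(x)$ in (A.5) gives

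$$\{1-\Gamma(\tau)\}\{Z(x)-Q(x,\tau)\}\le B(x+\tau)-B(x)+\omega^{-1}\Gamma'(\tau)B'(x)\le A\eta u_0\tau^2,$$

since $\Gamma'(\tau)=-\omega\tau+O(\tau^2)$. So both $Z(x)$ and $Q(x,\tau)$ are at least $u-A\eta u_0$. In every case,

$$S>S_0:=\sqrt{1+1/\gamma}\,(1-A\eta)u_0.$$

Almost surely,

$$Y_i\le\liminf_{h\to0}\frac1{2h}\int_{I_i}|X'|\,1\{||X|-u|<h\}\,dx.$$

Fatou's lemma then bounds $E[Y_i;\Omega_i]$ by a constant times

$$\sup_{x\in I_i}\ \sup_{|v|\le4u_0}\varphi(v)\,E\big[|X'(x)|\,1\{S>S_0\}\mid Z(x)=v\big].$$

Hold fixed the part of $Z$ orthogonal to $Z(x)$. Changing $Z(x)$ by at most 1 changes $S$ by at most 1 and does not change $X'(x)$. Integrating over $[v,v+1]$ shows that the expression under the suprema is at most

$$e^{4u_0+1}E\big[|X'(x)|\,1\{S>S_0-1\}\big].$$

By Hölder's inequality, this is $\preceq P(S>S_0-1)^{1-\eta}\preceq N^{-1-1/\gamma}$, which proves (A.6).

Set $p_i=P(Y_i>0)$. Each $Y_i$ is independent of the collection of counts in nonadjacent arcs. For such indicators, theorem 1 of Arratia, Goldstein, and Gordon (1989) gives

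$$\Big|P\Big(\sum Y_i=0\Big)-e^{-\sum p_i}\Big|\le\sum_{|i-j|\le1}p_ip_j+\sum_{|i-j|=1}P(Y_iY_j>0),$$

with indices read cyclically. The first sum is $\preceq1/N$. Each term of the second, and each difference $EY_i-p_i$, is at most $E[Y_i;\Omega_i]$. Finally, the events $\{\sum Y_i=0\}$ and $\{\|X\|\le u\}$ differ only on a null set or when $|X(0)|\ge u$. The latter event has probability $\preceq1/N$. ∎

*Lemma 2.* For $B=K*f-f$, the supremum in Lemma 1 is $\preceq N^{-1/\gamma}$ if $\beta=2$ and is $O(u_0^{1-\beta})$ if $\beta<2$.

*Proof.* If $\beta=2$, then $\|B''\|\le2b$ and Lemma 1 applies. If $\beta<2$, then $b$ is bounded. Put $\bar B=K*f-K_{1/u_0}*f$. By (A.1),

$$\|B-\bar B\|\le Cu_0^{-\beta},\qquad\|B'-\bar B'\|\le Cu_0^{1-\beta},\qquad\|\bar B''\|\le Cu_0^{2-\beta}=o(u_0).$$

Thus Lemma 1 applies to $\bar B$. Since $B'$ is bounded, replacing $\bar B$ by $B$ multiplies the integrand in (7) by $1+O(u_0^{1-\beta})$. It also moves the maximum by at most $Cu_0^{-\beta}$. The Lipschitz bound on $G$ completes the proof. ∎

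*Lemma 3.* The errors and $W$ can be defined together so that the following hold on an event $\mathcal E$ with $P(\mathcal E^c)\le\pi_n+Cn^{-1/15}$:

$$|\hat\lambda/\lambda-1|\le\delta,\qquad|\hat s/s-1|\le C\delta,\qquad\big|\,\|\mu_{\hat\lambda}-\mu\|/s-\|Z+B\|\,\big|\preceq\delta,$$

$$\sup_{|z|\le\rho}\ \sup_x\big|\hat B_{iz}(\lambda x)-\tilde B_z^{(i)}(x)\big|\preceq\delta,\qquad i=0,1.$$

*Proof.* Suppose that the errors have $p>2$ moments. By Sakhanenko (1985), their partial sums can be coupled with those of independent $N(0,\sigma^2)$ variables so that the maximal difference up to $n$ has $p$th moment $O(n)$. Allowing for the oscillation between design points, we obtain a Wiener process $W_0$ on $[0,1]$ with

$$P\Big(\sup_t\Big|\sum_{r\le nt}\varepsilon_r-\sigma\sqrt n\,W_0(t)\Big|>\Delta\Big)\le Cn\Delta^{-p}.$$

Take $\Delta=n^{1/2}N^{-11/10}$. The right side is $O(n^{-3/25})$ when $\beta=2$ and $p=4$. It is $O(n^{-1/15})$ when $\beta<2$ and $p=8$.

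With probability $1-O(1/n)$, every increment of $W_0$ over an interval of length $h$ is at most $C\sqrt{(h+1/n)\log n}$ in absolute value. Also $E(\hat\sigma^2-\sigma^2)^2=O(1/n)$, so $|\hat\sigma/\sigma-1|\le N^{-1/2}$ with probability $1-O(N/n)$. Let $\mathcal E$ be the event on which these three bounds hold and $|\hat\lambda/\lambda-1|\le\delta$.

Put $W(x)=W_0(\lambda x)/\sqrt\lambda$ and

$$\tilde\mu_h=K_h*\mu+\sigma n^{-1/2}K_h*dW_0.$$

The function $K_h^{(i)}$ has total variation $O(h^{-1-i})$. Integration by parts for the errors and the Riemann sum bound for the mean give, on $\mathcal E$ and for all $h\le1/2$,

$$\|\mu_h^{(i)}-\tilde\mu_h^{(i)}\|\le C\Delta/(nh^{1+i}).$$

Now take $h=2^{-j}\lambda$ and $\hat h=2^{-j}\hat\lambda$, with $0\le j\le J$. Because $K''$ has bounded variation, $K_{\hat h}^{(i)}-K_h^{(i)}$ has total variation $O(\delta h^{-1-i})$. Moreover, $K_{\hat h}-K_h$ annihilates linear functions and has $L_1$ norm $O(\delta)$. Hence

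$$\|\tilde\mu_{\hat h}^{(i)}-\tilde\mu_h^{(i)}\|\le C\delta h^{-i}\big\{Lh^\beta+\sqrt{\log n/(nh)}\big\}.$$

Combining these bounds and using $2^{j/2}\le CN^{1/10}$, we obtain

$$\frac{\lambda^i}{s}\|\mu_{\hat h}^{(i)}-\tilde\mu_h^{(i)}\|\le C4^jN^{-3/5}+C2^{3j/2}\delta u_0\le C2^{3j/2}\delta u_0.$$

The case $i=j=0$ gives the assertion about the maximum. For the last assertion, multiply by $\rho^j$ and sum over $j$. The increment bound also gives $\|\tilde B_z^{(i)}\|\le Cu_0$ on $\mathcal E$. Replacing the factor $\lambda^i/s$ by $\hat\lambda^i/\hat s$ therefore adds only $C\delta u_0$. ∎

*Lemma 4.* Except on an event of probability at most $P(\mathcal E^c)+1/N$,

$$\sup_{0\le u\le U}|\hat\Theta(u)/\Theta(u)-1|\preceq N^{3/10}\delta+N^{-(\beta-1)/5}.$$

*Proof.* Define

$$H_z(u,y,y')=\frac1{\varphi(u)}\sum_\pm\varphi(u\mp y;1-v_0(z))\,\Psi(\pm y';\omega-v_1(z)).$$

This function is entire in $y$ and $y'$, and it is analytic in $z$ on a neighborhood of $|z|\le\rho$. Note that

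$$\frac{\varphi(u-y;1-v)}{\varphi(u)}=(1-v)^{-1/2}\exp\Big\{-\frac{u^2v-2uy+y^2}{2(1-v)}\Big\}.$$

Together with (6) and (A.3), this shows that for $0\le u\le U$ and $|z|\le\rho$, the function $H_z$ and its first derivatives in $(u,y,y')$ are bounded in modulus by

$$Cu_0^2\exp\{A(\eta^2u_0^2+u_0|y|+|y|^2+|y'|^2)\}.\tag{A.7}$$

Consider the following functions of $(u,z)$:

$$\hat g=\langle H_z(u,\hat B_{0z},\hat B_{1z})\rangle,\qquad\tilde g=\langle H_z(u,\tilde B_z,\tilde B_z')\rangle,\qquad g^\circ=\langle H_0(u,B_z^\circ,(B_z^\circ)')\rangle.$$

Let $T$ take the Taylor polynomial of degree $D$ about $z=0$ and evaluate it at $z=1$. Then

$$T\hat g=\hat\lambda\hat\Theta(u)/\varphi(u),\qquad g^\circ(u,1)=\lambda\Theta(u)/\varphi(u).\tag{A.8}$$

We compare these two quantities in three steps.

*Truncation.* By (A.3) and (A.7), $g^\circ$ is analytic on a neighborhood of $|z|\le R$, and $|g^\circ|\preceq1$ on that disk. Cauchy's inequalities give, on $\mathcal E$,

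$$|Tg^\circ-g^\circ(u,1)|\preceq R^{-D}\preceq N^{-(\beta-1)/5}.\tag{A.9}$$

*The mean.* Let $H^*(x,z)$ be the value of (A.7) at $|y|=|\tilde B_z(x)|+1$ and $|y'|=|\tilde B_z'(x)|+1$. Take $q=1/\eta$. For small $\eta$, the variance bound in (A.3) implies

$$E\exp\{Aq(u_0|\xi_z|+|\xi_z|^2+|\xi_z'|^2)\}\le C\exp(Aq^2\eta^2u_0^2).$$

Taking $q$th roots and using the bound on $k_z*f$, we obtain

$$\{EH^*(x,z)^q\}^{1/q}\preceq1\tag{A.10}$$

uniformly in $x$ and $|z|\le\rho$. In particular, $E\tilde g$ is analytic in the open disk and continuous on its closure.

For real $z$, the variables $\xi_z(x)$ and $\xi_z'(x)$ are independent and normal, with variances $v_0(z)$ and $v_1(z)$. Variances add under convolution, so

$$E\tilde g=\langle H_0(u,k_z*f,(k_z*f)')\rangle.$$

Analyticity extends this identity to complex $z$. The series $k_z*f$ and $B_z^\circ$ agree through order $J$. Hence $T(E\tilde g)=Tg^\circ$ on $\mathcal E$.

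*The fluctuation.* The integrand of $\tilde g$ at $x$ depends only on the noise in $[x-1,x+1]$. Split its integrals over the arcs $I_i$ into three groups, each consisting of independent terms. The Marcinkiewicz–Zygmund inequality and (A.10) show that $\tilde g-E\tilde g$ and its derivative in $u$ have $L_q$ norms $\preceq N^{-1/2}$. Integrating the derivative over $[0,U]$ gives the same bound for $\sup_u|\tilde g-E\tilde g|$.

On $\mathcal E$, Lemma 3 and (A.7) give $\sup_u|\hat g-\tilde g|\preceq\delta\langle H^*\rangle$. By Minkowski's inequality, the variable

$$\Xi=1_{\mathcal E}\int_0^{2\pi}\sup_u|\hat g-E\tilde g|(u,\rho e^{\mathrm i\theta})\,d\theta$$

therefore has $L_q$ norm $\preceq\delta$. It exceeds $N^\eta$ times this norm with probability at most $N^{-\eta q}=1/N$. When it does not, Cauchy's formula gives, on $\mathcal E$,

$$\sup_u|T\hat g-Tg^\circ|\le\Xi\sum_{d=0}^J\rho^{-d}\preceq N^{3/10}\delta.$$

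Combine this with (A.8) and (A.9). Then use $|\hat\lambda/\lambda-1|\le\delta$ and the bound $1\preceq g^\circ(u,1)$ from (A.4). ∎

*Proof of Theorems 1 and 2.* Choose $\eta$ small enough that all error bounds in Lemmas 2–4, apart from $\pi_n$, are $O(e_n)$. For $\beta=2$ this is possible because $1/\gamma>1/5$ and $N^{3/10}\delta=n^{-1/25+\zeta/2+o(1)}$. In that case the choice depends only on $K$ and $\zeta$.

Lemmas 2 and 3 and the Lipschitz bound on $G$ give

$$\sup_l|F_\mu(l)-G(l/s)|\le C(e_n+\pi_n).$$

By Lemma 4, except with probability $C(e_n+\pi_n)$, the event $\mathcal E$ occurs and

$$\sup_{u\ge0}|\hat F(\hat su)-G(u)|\le C'e_n.\tag{A.11}$$

On $\mathcal E$ we also have $\sup_l|G(l/\hat s)-G(l/s)|\le Cu_0^2\delta$. Since $0\le\hat F\le1$, this proves (13).

Let $u_\pm$ be the first points of $[0,U]$ at which $G$ reaches $1-\alpha\pm C'e_n$. These points are nonrandom and exist for large $n$. When (A.11) holds, $u_-\le l_\alpha/\hat s\le u_+$. By Lemma 3, the coverage probability is thus within $C(e_n+\pi_n)$ of a number between the two probabilities

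$$P(\|Z+B\|\le u_\pm\pm N^{A\eta}\delta).$$

By Lemma 2, both equal $1-\alpha+O(e_n)$. This proves (12). Finally, (A.4) gives $|u_\pm/u_0-1|\le A\eta$, which yields the assertion about length that follows Theorem 1. ∎

*Proof of the Corollary.* Define $\lambda$ by (15) with $\sigma$ and $E\mu_g''$ in place of $\hat\sigma$ and $\mu_g''$. We have

$$E\int_0^1(\mu_g''-E\mu_g'')^2=O(1/(ng^5))=O(n^{-2/7}).$$

So, except with probability $O(n^{-3/35})$, both the $L_2$ norm of $\mu_g''-E\mu_g''$ and $|\hat\sigma/\sigma-1|$ are at most $n^{-1/10}$. Because of the truncation, $\log\hat\lambda$ is a Lipschitz function of $\hat\sigma$ and the $L_2$ norm of $\mu_g''$, for $\hat\sigma$ near $\sigma$. Hence $\pi_n=O(n^{-3/35})$ uniformly, and Theorem 1 applies. ∎

*Proof of Theorem 3.* Fix a nonzero, twice continuously differentiable $\psi$ that is supported in $(0,1)$ and has $|\psi''|\le1$. For an integer $\nu$, put

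$$\psi_i(t)=L\nu^{-2}\psi(\nu t-i),\qquad i=0,\ldots,\nu-1,$$

extended periodically. Then $\sum\theta_i\psi_i\in\mathcal F_2(L)$ whenever all $|\theta_i|\le1$. For this family, sufficiency reduces the data to independent $N(\tau_i\theta_i,1)$ variables, where

$$\tau_i^2=\sum_{r=1}^n\psi_i(t_r)^2/\sigma^2\le Cn\nu^{-5}\qquad(\nu\le n).$$

(i) The upper bound is (13). For the lower bound, fix $0<\zeta<1/25$. By (5), there is an even $d\ge2$ with

$$d/(5d-2)<\min(1/\gamma,\ 1/5+\zeta).$$

Take $\nu=\lceil N^{1+1/(5d-2)}\rceil$ and $m=\nu/N$, so that $\tau_i^2\le Cm^{-5}$.

Let $\Pi_\pm$ be the priors under which the $\theta_i$ are independent with density $(1\pm\mathcal P_d)/2$ on $[-1,1]$, where $\mathcal P_d$ is the Legendre polynomial of degree $d$. These densities are symmetric. If $\Delta_j$ is the difference of their $j$th moments, then $\Delta_j=0$ for $j<d$ and $\Delta_d\ne0$.

Relative to $N(0,1)$, the two marginal densities of the $i$th statistic are at least $e^{-\tau_i^2/2}$. Expansion in Hermite polynomials therefore bounds their $\chi^2$ divergence by

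$$e^{\tau_i^2/2}\sum_{j\ge d}\tau_i^{2j}\Delta_j^2/j!\le Cm^{-5d}.$$

Since $\nu m^{-5d}\asymp1/m\to0$, the total variation distance between the two marginal laws of the data tends to 0.

Choose $u>0$ with $N\varphi(u)=1$, so that $\Theta(u)=\langle H_0(u,B,B')\rangle$. Write $B=\sum\theta_ib_i$, where

$$b_i=K*f_i-f_i,\qquad f_i(x)=bm^{-2}\psi(mx-i).$$

Here $b$ is bounded away from 0 and $\infty$. Uniformly in $x$,

$$\sum|b_i|\le Cm^{-2},\qquad\sum|b_i'+f_i'|\le Cm^{-2},\qquad\sum|f_i'|\le Cm^{-1}.$$

Expand $H_0(u,B,B')$ in $(B,B')$ through degree $d$. The remainder is $O(u^{d+1}m^{-d-1})$. Terms of degree less than $d$ have the same expectation under both priors. Let $P_d$ be the homogeneous term of degree $d$. Only the monomials $\theta_i^d$ have different expectations, so the two expectations of $P_d(B,B')$ differ by

$$\Delta_d\sum_iP_d(b_i,b_i')=\frac{2\Delta_d\Psi^{(d)}(0;\omega)}{d!}\sum_i(f_i')^d+O(u^dm^{-d-1}).$$

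Because $d$ is even and $\Psi''(\cdot\,;\omega)=\varphi(\cdot\,;\omega)$, we have $\Psi^{(d)}(0;\omega)\ne0$. Also

$$\Big\langle\sum(f_i')^d\Big\rangle=b^dm^{-d}\int(\psi')^d.$$

As $m$ is of the order of a power of $n$, the two prior means of $\Theta(u)$ differ by at least a constant times $m^{-d}$. Both tend to $2\Psi(0;\omega)$.

The integrand $H_0(u,B,B')$ is bounded, and its values at points more than 3 apart are independent under either prior. The prior standard deviations of $\Theta(u)$ are therefore $O(N^{-1/2})=o(m^{-d})$. Lemmas 1 and 3, with $\eta$ small, give uniformly in $\theta$

$$|F_\mu(su)-e^{-\Theta(u)}|\preceq N^{-1/\gamma}+\delta+n^{-1/15},$$

so this difference is also $o(m^{-d})$.

Thus $F_\mu(su)$ concentrates under the two priors around values separated by a constant times $m^{-d}$, although the marginal laws of the data merge in total variation. Le Cam's testing bound gives $\mathcal R_n(\lambda)\ge m^{-d}/C\ge n^{-1/25-\zeta}$ for large $n$.

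(ii) Take $\nu=\lceil C_1(n/\log n)^{1/5}\rceil$, with $C_1$ so large that $\tau_i^2\le(\log n)/10$. Compare $\mu=0$ with $\mu=\psi_i$ for a uniformly chosen $i$. The $\chi^2$ divergence of the mixture from the null law is at most $n^{1/10}/\nu$, which tends to 0.

Summation by parts and the normal tail bound for sums of consecutive errors show that, with probability tending to 1,

$$\|\mu_\lambda-E\mu_\lambda\|\le l_*:=C\sqrt{\log n/(n\lambda)}.$$

Under $\psi_i$ we have $\|E\mu_\lambda\|\le C\|\psi_i\|/(\nu\lambda)$. If $C_0$ is large, it follows that

$$\|E\mu_\lambda-\psi_i\|\ge\|\psi_i\|/2>2l_*.$$

Consequently $F_0(l_*)\to1$ and $\max_iF_{\psi_i}(l_*)\to0$. For any estimator, the risk at 0 and the average risk at the $\psi_i$ then have a sum of at least $1-o(1)$. ∎
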